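# Weak-to-Strong Generalization without Posterior Means: An Optimal Bregman Misfit Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Yao, Wang and Liu showed that, under any Bregman divergence, a student improves on its teacher by their expected misfit, up to a residual measuring the student's distance from its posterior mean teacher. We replace this residual by a signed one that is never larger and is optimal when labels are unrestricted. We then evaluate it for trained students, for all smooth Bregman divergences at once. For random linear features it is of order 1/width for every centered teacher. The earlier residual is at least of order 1/√width there, and for some teachers it does not vanish. For nonlinear kernel students we find the exact threshold at which the new residual changes sign. In particular, sufficiently deep ReLU students gain strictly more than their misfit. We also settle, in their model, the conjecture of Xu et al. on asymmetric divergences: it is true for the forward risk and false for the reverse risk.

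## 1 Introduction

Weak-to-strong generalization (W2SG) occurs when a model trained only on a weaker model's predictions becomes more accurate than that model (Burns et al., 2024). Misfit-based theory explains it through inequalities of the form

$$\text{student risk}\le\text{teacher risk}-\text{misfit}+\text{residual}.\tag{★}$$

Charikar et al. (2024) and Mulgund and Pabbaraju (2025) obtain (★) for convex student classes that contain the target. Xu et al. (2026, Theorem 4.1) remove both assumptions by averaging over the randomness of the two models. Their residual $\epsilon$ vanishes when the student equals the conditional mean of the teacher given the student's parameters.

This condition has three drawbacks. The parameters may identify the teacher, in which case the condition asks the student to be a copy. Since $\epsilon\ge0$, it can never certify a gain above the misfit. Finally, it was verified only for squared loss with a Gaussian linear teacher, and the asymmetric case was left as a conjecture.

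We show that the posterior enters (★) only through one mean and one covariance. The resulting inequality has a short proof, and most of our work goes into computing its residual $\rho$. For the forward risk, including cross-entropy, the comparison is as follows. Here $d$ is the input dimension, $d_s\gg d$ is the student's width, and $c>0$ is a constant.

| Setting | Earlier residual $\epsilon_1$ | New residual $\rho_1$ |
|---|---|---|
| Linear features, centered teacher | $\ge c\sqrt{d/d_s}$ | $O(d/d_s)$ |
| Linear features, $\pm1$ teacher weights | $\ge c$ | $O(d/d_s)$ |
| Deep ReLU features, nonlinear teacher | $\ge c$ | $\le-c$ |

**Takeaways.**

- **An optimal residual.** Theorem 4.1 sharpens both inequalities of Xu et al. with no additional assumption.
- **The asymmetric conjecture.** A wide student trained by cross-entropy converges to its dual posterior mean teacher, but not to the primal one (Theorem 5.4).
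- **Two roles of capacity.** With linear features, W2SG begins when the width exceeds twice the number of pseudo-labels (Corollary 5.2). With ReLU features, depth pushes the gain above the misfit (Corollary 6.2).

## 2 Related Work

The closest result is Theorem 4.1 of Xu et al. (2026). Yao et al. (2025) bound the absolute risk gap by an $f$-divergence between the models. For squared loss, Osooli et al. (2026) use bias–variance–covariance decompositions. Li and Cai (2026) write the squared-loss gain of a linear learner as an observable term plus a linear functional of the target, and derive sharp intervals. Our optimality argument uses the same linearity. Corollary 4.2(c) uses the threshold representation of Ehm et al. (2016).

Precise analyses of W2SG in linear and random feature regression concern squared loss (Dong et al., 2025; Medvedev et al., 2025; Wu et al., 2026). They include the width thresholds of Zeinalpour and Najafi (2026). The squared risk of regression on random projections is also known (Bach, 2024). For cross-entropy with soft labels, Phuong and Lampert (2019) show that a linear student learns the projection of the teacher onto the span of the data. Our Lemma B.1 is a high-dimensional, penalized, random feature analogue.

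Section 6 builds on the discovery that the high-degree part of a kernel acts as a ridge penalty and that of a target acts as noise (Ghorbani et al., 2021; Misiakiewicz, 2022; Hu and Lu, 2022). We derive a pointwise form of this effect, which carries over to non-quadratic divergences.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. For the test input $X$, put $\bar Y=\mathbb E[Y\mid X]$. The vectors $Z,Z'$ are independent standard Gaussians in $\mathbb R^K$. Positive constants $c,C$ do not depend on the dimension and may change between lines.

**W2SG Problem Setup.** The teacher $f_W$ and the student $f_{W'}$ have jointly distributed parameters, independent of $X$. The ground truth $g$ is deterministic. We abbreviate $t=f_W(X)$, $s=f_{W'}(X)$ and $g=g(X)$.

**Background on Bregman Divergence.** For strictly convex $\phi$, let $y^*=\nabla\phi(y)$ and $\mathrm D_\phi(x,y)=\phi(x)-\phi(y)-\langle y^*,x-y\rangle$. Let $\psi$ be the convex conjugate of $\phi$. Then

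$$\mathrm D_\phi(x,y)=\phi(x)+\psi(y^*)-\langle x,y^*\rangle=\mathrm D_\psi(y^*,x^*).$$

We call $T=t^*$ and $U=s^*$ the *logits*. The divergence is *regular* if $\psi\in C^2(\mathbb R^K)$ and $0\prec\nabla^2\psi\preceq LI$ for some $L$. Regularity is not needed for Theorem 4.1.

Squared loss is regular. So is the KL divergence on $K+1$ classes. For this, identify $\mathbb R^K$ with the sum-zero hyperplane of $\mathbb R^{K+1}$, subtract the uniform vector from all labels, and let $\psi$ be log-sum-exp. Logits are then centered log-probabilities, and the dual mean is the normalized geometric mean. Centering can only decrease the residuals $\epsilon_i$ below. Forward KL gains equal cross-entropy (CE) gains.

**Previous Misfit-based W2SG Result.** Define the forward and reverse quantities

$$\begin{aligned}\mathrm{Gain}_1&=\mathbb E[\mathrm D_\phi(g,t)-\mathrm D_\phi(g,s)],&\mathrm{Mis}_1&=\mathbb E\,\mathrm D_\phi(s,t),&(\delta_1,y_1,z_1)&=(T-U,\ s,\ g),\\ \mathrm{Gain}_2&=\mathbb E[\mathrm D_\phi(t,g)-\mathrm D_\phi(s,g)],&\mathrm{Mis}_2&=\mathbb E\,\mathrm D_\phi(t,s),&(\delta_2,y_2,z_2)&=(t-s,\ U,\ g^*).\end{aligned}$$

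In any statement about direction $i$, we assume that $\mathrm{Mis}_i$ is finite and that $\delta_i,y_i,z_i$ are square integrable. In asymptotic statements $g$ may depend on $d$, with $\|z_i\|_2$ bounded. The Bregman law of cosines gives the identity underlying the proof of Xu et al.:

$$r_i:=\mathrm{Mis}_i-\mathrm{Gain}_i=\mathbb E\langle\delta_i,z_i-y_i\rangle.\tag{1}$$

**Theorem 3.1** (Xu et al., 2026, Theorem 4.1). *Let $\zeta_i=\|z_i-y_i\|_2$ and $\epsilon_i=\zeta_i\|\mathbb E[\delta_i\mid W',X]\|_2$. Then $\mathrm{Gain}_i\ge\mathrm{Mis}_i-\epsilon_i$ for $i=1,2$.*

Conditioning on $(W',X)$ in (1) and applying Cauchy–Schwarz in fact gives $|r_i|\le\epsilon_i$.

## 4 W2SG through the Lens of Mean and Covariance

The following three quantities do not involve the ground truth:

$$\beta_i=\|\bar\delta_i\|_2,\qquad v_i=\|y_i-\bar y_i\|_2^2,\qquad\kappa_i=\mathbb E\langle\delta_i,y_i-\bar y_i\rangle.$$

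They are the mean disagreement, the student's variance, and the covariance between the student and the part of the teacher it failed to fit.

**Theorem 4.1.** *For any Bregman divergence and any joint law of teacher and student, let*

$$\rho_i=\beta_i\sqrt{\zeta_i^2-v_i}-\kappa_i,\qquad i=1,2.$$

*Then*

$$\mathrm{Gain}_i\ge\mathrm{Mis}_i-\rho_i\qquad\text{and}\qquad|\rho_i|\le\epsilon_i.\tag{2}$$

*If $\beta_i=0$, the first inequality is an equality for every $g$. If $z_i$ may take any value in $\mathbb R^K$, then for every joint law and every $\zeta\ge\sqrt{v_i}$, some ground truth with $\zeta_i=\zeta$ attains equality.*

In the last case, $\rho_i$ is the smallest valid residual computable from the data that determine $\epsilon_i$, namely the joint law and $\zeta_i$. This covers the forward direction whenever $\phi$ is finite on $\mathbb R^K$, as in the definition used by Xu et al. It covers the reverse direction for every regular divergence.

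**Corollary 4.2.**

*(a) If $z_i$ is unrestricted, then $\mathrm{Gain}_i\ge\mathrm{Mis}_i$ for every $g$ if and only if $\beta_i=0$ and $\kappa_i\ge0$.*

*(b) For CE, writing $s$ as a probability vector and indexing classes by $j$,*

$$\min_g\mathrm{Gain}_1=\mathrm{Mis}_1+\kappa_1-\mathbb E\big[\max_j(\bar\delta_1)_j-\langle\bar\delta_1,\bar s\rangle\big].$$

*(c) Fix the law of $(X,T,U)$ with scalar square-integrable logits. Then $\mathrm{Gain}_1\ge\mathrm{Mis}_1$ for every regular divergence and every $g$ if and only if $\beta_1=0$ and $\mathbb E[(T-U)\mathbf 1\{U>a\}]\ge0$ for all $a\in\mathbb R$.*

The posterior mean condition forces every expectation in (c) to be zero. Only their signs matter, so a student that shrinks the teacher's fluctuations too much also qualifies.

## 5 Linear Features: From Squared Loss to CE

We take the example of Xu et al., with vector outputs and an arbitrary teacher distribution. From now on the divergence is regular.

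**Example 1.** Let $X\sim\mathcal N(0,I_d/d)$ and $T=W^\top X$, where $W\in\mathbb R^{d\times K}$ has mean $m$ and finite second moment. The student has parameters $W'=(G,\theta)$ and logit $U=\theta^\top GX$. The frozen matrix $G\in\mathbb R^{d_s\times d}$ has i.i.d. $\mathcal N(0,1/d_s)$ entries. The student sees the teacher's soft labels on $n<d$ i.i.d. inputs $\mathbf X=[x_1,\dots,x_n]$, where $d_s\ge n+2$ and $W,G,\mathbf X$ are independent. Let $\theta_0$ be the minimum-norm head that reproduces these labels. For $\lambda>0$, let $\theta_\lambda$ be any measurably chosen minimizer of

$$\sum_{j=1}^n\mathcal L(W^\top x_j,\theta^\top Gx_j)+\lambda\|\theta\|^2,\tag{3}$$

where $\mathcal L$ is $\mathrm D_\psi$ with its arguments in either order. For KL these two choices are CE training and reverse KL training.

**Theorem 5.1.** *In Example 1 with head $\theta_0$, let*

$$\tau=\frac{\mathbb E\|W\|^2}{d}\Big(1-\frac nd\Big)\frac{n}{d_s-n-1}.$$

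*For every teacher distribution and every $g$,*

$$0\le\mathrm{Mis}_1-\mathrm{Gain}_1-\Big(1-\frac nd\Big)\mathbb E\langle m^\top X,g\rangle\le L\tau.$$

*The upper bound is attained when $\nabla^2\psi\equiv LI$. If $m=0$, then $0\le\rho_1\le L\tau$.*

For the rest of this section let $d\to\infty$ with

$$\frac nd\to\gamma_2\in(0,1),\quad\frac{d_s}d\to\gamma_1\in(\gamma_2,\infty],\quad\frac{\|m\|^2}d\to0,\quad\frac{W^\top W}d\to\Sigma\ \text{ in }L^1,\tag{4}$$

where $\Sigma\ne0$ is deterministic. Xu et al. take $\gamma_1=\infty$, but a much smaller student suffices.

**Corollary 5.2.** *With head $\theta_0$ and $q=\gamma_2\big(1+\frac{1-\gamma_2}{\gamma_1-\gamma_2}\big)$,*

$$\mathrm{Gain}_1\to\mathbb E\psi(\Sigma^{1/2}Z)-\mathbb E\psi(\sqrt q\,\Sigma^{1/2}Z).$$

*For every regular divergence, this limit is positive if and only if $\gamma_1>2\gamma_2$.*

The next result shows that Theorem 5.1 cannot be obtained by estimating $\epsilon_1$.

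**Proposition 5.3.** *Let $m=0$ and $\gamma_1=\infty$, with head $\theta_0$. Then $\rho_1=O(d/d_s)$, while $\epsilon_1\ge c\sqrt{d/d_s}$ for large $d$. If $W$ has i.i.d. uniform $\pm1$ entries, then $\epsilon_1\ge c$ for large $d$.*

At the end of their Section 5, Xu et al. conjecture that enlarging the student also gives convergence to the posterior mean teacher under asymmetric divergences. In our normalization their fixed penalty $\eta$ becomes $\lambda=\eta d/d_s\to0$.

**Theorem 5.4.** *Let $W-m$ have i.i.d. $\mathcal N(0,B)$ entries and let $\gamma_1=\infty$. Use the head $\theta_\lambda$ for any sequence $\lambda\to0$.*

*(a) For every regular divergence, $\|U-\mathbb E[T\mid W',X]\|_2\to0$ and $\epsilon_1\to0$. Both $\mathrm{Gain}_1$ and $\mathrm{Mis}_1$ converge to $\mathbb E\psi(\sqrt BZ)-\mathbb E\psi(\sqrt{B\gamma_2}Z)>0$.*

*(b) If $\psi$ is quadratic, then $\epsilon_2\to0$. Otherwise both $\|s-\mathbb E[t\mid W',X]\|_2$ and $\epsilon_2$ have positive lower limits. This includes every asymmetric regular divergence.*

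*(c) For KL, no valid reverse residual can vanish, because*

$$\mathrm{Mis}_2-\mathrm{Gain}_2\to B\gamma_2\Big(\mathbb E\|\mathrm{softmax}(\sqrt BZ)\|^2-\mathbb E\|\mathrm{softmax}(\sqrt{B\gamma_2}Z)\|^2\Big)>0.$$

## 6 Nonlinear Features: Gain Beyond Misfit

Under (4), as in Xu et al., the mean teacher carries almost no signal. We now allow a trained signal of constant size, and make both models nonlinear.

Let $X$ be uniform on the unit sphere of $\mathbb R^d$. Let $(Y_{jl})_{l\le N_j}$ be an orthonormal basis of the spherical harmonics of degree $j$, and put $Q_j(x,x')=N_j^{-1}\sum_lY_{jl}(x)Y_{jl}(x')$. Then $Q_j(x,x)=1$. The dimensions $N_j$ are nondecreasing in $j$, and $N_j\sim d^j/j!$ for fixed $j$.

**Example 2.** Fix $k\ge1$ and $R<\infty$, and let $n/N_k\to\gamma\in(0,\infty)$.

- The teacher's logit is $T=p(X)+\xi(X)$. The $K$ coordinates of $\xi$ are independent centered Gaussian processes with covariance $\sum_{j\ge k}b_jQ_j$. The signal $p$ is a random polynomial of degree less than $k$ with $\|p\|_{L^2}\le R$. It may depend **arbitrarily** on $\xi$ and on labeled data.
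- The student's logit is the minimum-norm interpolant of the teacher's logits at $n$ fresh i.i.d. inputs, for the kernel $\sum_{j\ge0}a_jQ_j$.
- The nonnegative sequences $(a_j)$ and $(b_j)$ converge in $\ell^1$ as $d\to\infty$. In the limit, $a_0,\dots,a_k$, $b_k$ and $a_{>k}=\sum_{j>k}a_j$ are positive.

For $k=2$, for instance, $p$ can be any norm-constrained affine head fitted on top of a frozen random function $\xi$. Using the limiting coefficients, define

$$\Lambda=b_k\Big(\frac{a_{>k}}{a_k}-\frac{b_{>k}}{b_k}\Big).$$

Let $\mathrm{gain}$ and $\mathrm{mis}$ be the forward gain and misfit of the realized pair of models, averaged over $X$ only.

**Theorem 6.2.0** is stated in two steps: first the threshold, then its consequence for depth.

**Theorem 6.1.** *In Example 2 there are events $\Omega_d$, determined by the student's inputs, with $\mathbb P(\Omega_d)\to1$. Conditionally on these inputs, and uniformly over $\Omega_d$, the following hold for every regular divergence and every $g$.*

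*(a) There is a random variable $J\in[c,C]$ with*

$$\mathbb E\,|\mathrm{gain}-\mathrm{mis}-\Lambda J|\to0,\qquad\text{and}\qquad\mathbb P(\mathrm{mis}\ge c)\to1.$$

*(b) We have $\rho_1=-\Lambda\,\mathbb EJ+o(1)$, whereas $\epsilon_1\ge c|\Lambda|-o(1)$.*

Thus the gain asymptotically reaches the misfit if and only if $a_{>k}/a_k\ge b_{>k}/b_k$. The criterion does not depend on the divergence, the ground truth, the signal or $\gamma$. It holds for individual teachers with high probability. By contrast, $\epsilon_1$ can vanish only when $\Lambda=0$.

An infinitely wide ReLU network with $\ell$ frozen Gaussian hidden layers has kernel $h_\ell(\langle x,x'\rangle)$ (Cho and Saul, 2009). Here $h_\ell$ is the $\ell$-fold iterate of

$$h(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi.$$

**Corollary 6.2.** *There is a depth $\ell_0$, depending only on $k$ and $b_{>k}/b_k$, such that each ReLU student of fixed depth $\ell\ge\ell_0$ has $\Lambda>0$. For such a student, $\mathrm{gain}\ge\mathrm{mis}+c$ with probability tending to one.*

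## 7 Conclusion and Limitations

The misfit inequality is governed by a mean and a signed covariance. Both can be controlled for trained students that are far from their posterior mean teacher.

Theorem 4.1 is general, but our evaluations of its residual assume isotropic inputs, soft labels and frozen hidden layers. Section 6 also assumes infinite width and Gaussian teacher noise. The conjecture of Xu et al. is settled in their own model and for regular divergences. Feature learning and the reverse cross-entropy loss, which is not a Bregman divergence, are not covered. We report no experiments.

# Appendix

## A Omitted Proofs in Section 4

### A.1 Proof of Theorem 4.1

Drop the index $i$. Since $z-\bar y$ is a function of $X$, (1) and orthogonality give

$$r=\mathbb E\langle\bar\delta,z-\bar y\rangle-\kappa,\qquad\zeta^2=\|z-\bar y\|_2^2+v.\tag{5}$$

Cauchy–Schwarz then yields

$$0\le\rho-r\le2\beta\zeta.\tag{6}$$

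This proves the first inequality in (2), with equality if $\beta=0$. If $\beta>0$, equality holds for $z=\bar y+\sqrt{\zeta^2-v}\,\bar\delta/\beta$.

Let $\nu=\|\mathbb E[\delta\mid W',X]-\bar\delta\|_2$, so that $\epsilon=\zeta\sqrt{\beta^2+\nu^2}$. The vector $y-\bar y$ is a function of $(W',X)$ and is centered given $X$. Hence $|\kappa|\le\nu\sqrt v$. Cauchy–Schwarz in $\mathbb R^2$ gives

$$|\rho|\le\beta\sqrt{\zeta^2-v}+\nu\sqrt v\le\epsilon.\qquad\square$$

### A.2 Proof of Corollary 4.2

(a) By (5), $r$ is unbounded above in $z$ if $\beta>0$. If $\beta=0$, then $r=-\kappa$.

(b) In (5), the maximum of $\langle\bar\delta_1,g\rangle$ over the simplex is $\max_j(\bar\delta_1)_j$ at each $X$.

(c) By (a), squared loss already forces $\beta_1=0$. Assume this, and put $\chi(a)=\mathbb E[(T-U)\mathbf 1\{U>a\}]$. Since $\mathbb E[T-U]=0$, we may subtract $\mathbf 1\{0>a\}$ from the indicator. Thus $\int|\chi|\le\mathbb E|T-U||U|<\infty$, and Fubini's theorem gives

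$$-r_1=\mathbb E[(T-U)(\psi'(U)-\psi'(0))]=\int\psi''(a)\chi(a)\,da.$$

This is nonnegative if $\chi\ge0$. Otherwise $\chi<0$ on an interval, by right-continuity. Taking $\psi''$ to be a bump on that interval plus a small positive constant makes the integral negative. $\square$

## B Omitted Proofs in Section 5

We use the following facts about a standard $n\times n$ Wishart matrix $\mathcal W$ with $\nu$ degrees of freedom (Muirhead, 1982; von Rosen, 1988). For a unit vector $a$, $1/(a^\top\mathcal W^{-1}a)\sim\chi^2_{\nu-n+1}$. For $\nu>n+3$,

$$\mathbb E\mathcal W^{-1}=\frac I{\nu-n-1},\qquad\mathbb E\mathcal W^{-2}=\frac{(\nu-1)I}{(\nu-n)(\nu-n-1)(\nu-n-3)}.\tag{7}$$

### B.1 Proof of Theorem 5.1

Choose an orthogonal matrix $[O,O_\perp]$, depending only on $\mathbf X$, whose block $O$ spans the training inputs. Put $P=OO^\top$, $G_1=GO$, $G_2=GO_\perp$ and $S=G_1^\top G_1$. The matrices $G_1,G_2$ are independent Gaussian matrices, independent of $(W,\mathbf X)$.

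Interpolation means $G_1^\top\theta=O^\top W$, so $\theta_0=G_1S^{-1}O^\top W$. Therefore $U=V^\top X$, where

$$V=G^\top\theta_0=PW+\Delta,\qquad\Delta=O_\perp G_2^\top\theta_0.$$

Fix $u\in\mathbb R^K$ and condition on $W$. Revealing $\mathbf X$, $G_1$ and $G_2$ in turn gives, jointly in distribution,

$$\|PWu\|^2=\mathsf b\|Wu\|^2,\qquad\|\theta_0u\|^2=\frac{d_s\|PWu\|^2}{\chi^2_{d_s-n+1}},\qquad\|\Delta u\|^2=\frac{\chi^2_{d-n}}{d_s}\|\theta_0u\|^2.\tag{8}$$

Here $\mathsf b\sim\mathrm{Beta}(\frac n2,\frac{d-n}2)$ and the two chi-squares are independent. Taking expectations gives $\|\Delta^\top X\|_2^2=\mathbb E\|\Delta\|^2/d=\tau$.

We have $T-U=W^\top(I-P)X-\Delta^\top X$, so $\bar\delta_1=(1-n/d)m^\top X$. Changing the signs of both $O_\perp^\top X$ and $G_2$ preserves the joint law, fixes $U$, and negates $W^\top(I-P)X$. Hence

$$\mathbb E\langle W^\top(I-P)X,\nabla\psi(U)\rangle=0.$$

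Since $G_2$ is centered, also $\mathbb E\langle\Delta^\top X,\nabla\psi(W^\top PX)\rangle=0$. Thus (1) becomes

$$r_1-\mathbb E\langle\bar\delta_1,g\rangle=\mathbb E\big\langle\Delta^\top X,\ \nabla\psi(W^\top PX+\Delta^\top X)-\nabla\psi(W^\top PX)\big\rangle.$$

The right side lies in $[0,L\tau]$, and equals $L\tau$ if $\nabla^2\psi\equiv LI$. If $m=0$, then $\beta_1=0$ and $\rho_1=r_1$. $\square$

### B.2 Proof of Corollary 5.2

By (8), $\|Vu\|^2$ is $\|Wu\|^2$ times the independent factor $\mathsf b(1+\chi^2_{d-n}/\chi^2_{d_s-n+1})$. This factor is nonnegative and tends to $q$ in probability, and its mean tends to $q$. It therefore converges in $L^1$. By polarization, $V^\top V/d\to q\Sigma$ in $L^1$.

Let $\Psi(A)=\mathbb E\psi(A^{1/2}Z)$, which is continuous with at most linear growth. Since $\beta_1\to0$,

$$\mathrm{Gain}_1=\mathbb E\Psi(W^\top W/d)-\mathbb E\Psi(V^\top V/d)-\mathbb E\langle\bar\delta_1,g\rangle\to\Psi(\Sigma)-\Psi(q\Sigma).$$

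The function $a\mapsto\mathbb E\psi(a\Sigma^{1/2}Z)$ is even and strictly convex, hence strictly increasing for $a\ge0$. Finally, $q<1$ if and only if $\gamma_1>2\gamma_2$. $\square$

### B.3 Proof of Proposition 5.3

Here $\tau\asymp d/d_s$, which gives the bound on $\rho_1$. Since $\bar U=0$,

$$\zeta_1\|U\|_2\ge\mathbb E\langle U,s-g\rangle=\mathbb E\langle U,\nabla\psi(U)-\nabla\psi(0)\rangle.$$

The last integrand is positive for $U\ne0$. Moreover, $U$ is bounded in $L^2$ and converges in law to $\mathcal N(0,\gamma_2\Sigma)$. Fatou's lemma gives $\zeta_1\ge c$.

For large $d$, the matrix $G$ is almost surely injective. Then

$$H=(G^\top G)^{-1}V=OS^{-1}O^\top W$$

is a function of $W'$. Since $P(V-W)=0$, we have $H^\top(V-W)=0$. Therefore

$$\mathbb E\langle U-T,(V-H)^\top X\rangle=\mathbb E\langle V-W,V\rangle/d=\tau.$$

By (7), $\mathbb E(I-S^{-1})^2=O(n/d_s)I$. Hence

$$\|(V-H)^\top X\|_2^2=\tau+\mathbb E\|(I-S^{-1})O^\top W\|^2/d=O(\tau).$$

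Cauchy–Schwarz gives $\|\mathbb E[\delta_1\mid W',X]\|_2\ge c\sqrt\tau$, which is the first lower bound.

Now let $W$ have $\pm1$ entries. Suppose its $l$-th column is $w$, and let $\tilde w\ne w$ be another sign vector. The $l$-th column of $H$ is $H_l=\mathbf X(\mathbf X^\top G^\top G\mathbf X)^{-1}\mathbf X^\top w$, so $\langle H_l,w-\tilde w\rangle$ is a rational function of $(\mathbf X,G)$. When $G^\top G=I$, its average over $\mathbf X$ is $\frac nd\langle w,w-\tilde w\rangle>0$. It is thus not identically zero, and so it is almost surely nonzero.

Consequently $w$ is the only sign vector satisfying $\langle H_l,w\rangle=\langle H_l,V_l\rangle$. So $W'$ determines $W$, and

$$\epsilon_1=\zeta_1\|T-U\|_2\ge\zeta_1\sqrt{K(1-n/d)}\ge c.\qquad\square$$

### B.4 Proof of Theorem 5.4

We first remove the penalty. The argument does not need (3) to be convex.

**Lemma B.1.** *Under the assumptions of Theorem 5.4, $\|U-W^\top PX\|_2\to0$.*

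*Proof.* Since $\tau\to0$, it suffices to show that $\mathbb E\|G^\top(\theta_\lambda-\theta_0)\|^2/d\to0$. Put $T_j=W^\top x_j$ and $U_j=\theta_\lambda^\top Gx_j$. Comparing $\theta_\lambda$ with $\theta_0$ in (3) gives

$$\|\theta_\lambda\|\le\|\theta_0\|,\qquad\sum_j\mathcal L(T_j,U_j)\le\lambda\|\theta_0\|^2.\tag{9}$$

Write $\theta_0=G\mathbf X\alpha$, where $\alpha=(\mathbf X^\top G^\top G\mathbf X)^{-1}\mathbf X^\top W$ has rows $\alpha_j$. By (9),

$$\|\theta_\lambda-\theta_0\|^2\le2\langle\theta_0,\theta_0-\theta_\lambda\rangle=2\sum_j\langle\alpha_j,T_j-U_j\rangle.\tag{10}$$

With probability tending to one, the singular values of the Gaussian matrices $G$ and $\mathbf X$ lie in $[c,C]$, and $\|W\|^2\le Cd$. On this event, each of $\|\theta_0\|^2$, $\|\alpha\|^2$, $\sum_j\|T_j\|^2$ and $\sum_j\|U_j\|^2$ is at most $Cn$.

Fix $a>0$ and let $\mathcal I=\{j:\|T_j-U_j\|\ge a\}$. At most $Cn/M^2$ indices have $\max(\|T_j\|,\|U_j\|)>M$. On the other indices in $\mathcal I$, compactness gives $\mathcal L\ge c(a,M)>0$. By (9),

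$$|\mathcal I|/n\le C/M^2+C\lambda/c(a,M).$$

Since $M$ is arbitrary, $|\mathcal I|/n\to0$ in probability.

The part of $\alpha$ coming from $m$ has squared norm $o(n)$. Given well-conditioned $G$ and $\mathbf X$, the remaining part is centered Gaussian with bounded entry variances. The fourth powers of its row norms therefore sum to $O_{\mathbb P}(n)$. By Cauchy–Schwarz, $\sum_{j\in\mathcal I}\|\alpha_j\|^2=o_{\mathbb P}(n)$.

Splitting (10) along $\mathcal I$ now gives $\|\theta_\lambda-\theta_0\|^2/n\le Ca+o_{\mathbb P}(1)$. As $a$ is arbitrary, $\|G^\top(\theta_\lambda-\theta_0)\|^2/d\to0$ in probability. This variable is at most $4\|G\|_{\rm op}^2\|\theta_0\|^2/d$, which is bounded in $L^2$ by (8) and Gaussian moment bounds. Uniform integrability finishes the proof. $\square$

Put $\sigma^2=B\gamma_2$ and $\sigma'^2=B(1-\gamma_2)$. Given $(X,\mathbf X)$, the vectors $(W-m)^\top PX$ and $(W-m)^\top(I-P)X$ are independent isotropic Gaussians. Normalize them to obtain $Z$ and $Z'$, which are then independent of $X$. Since $\|PX\|^2\to\gamma_2$ and $\|X\|^2\to1$ in $L^1$, Lemma B.1 gives

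$$U=\sigma Z+o_{L^2}(1),\qquad T=\sigma Z+\sigma'Z'+o_{L^2}(1).\tag{11}$$

**Part (a).** The pair $(W',X)$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $(X,\mathbf X,G,PW)$. Also $\mathbb E[T\mid\mathcal G]=W^\top PX+m^\top(I-P)X$. By Jensen's inequality and Lemma B.1,

$$\|U-\mathbb E[T\mid W',X]\|_2\le\|U-\mathbb E[T\mid\mathcal G]\|_2\to0.$$

As $\zeta_1$ is bounded, $\epsilon_1\to0$, and so $r_1\to0$. By (11), $\mathrm{Mis}_1=\mathbb E\,\mathrm D_\psi(T,U)$ has the stated limit, which is positive as in B.2.

**Part (b).** If $\psi$ is quadratic, then $\delta_2$ is a fixed linear image of $\delta_1$ and $\zeta_2$ is bounded. So (a) gives $\epsilon_2\to0$.

In general, let $F(u)=\mathbb E\nabla\psi(u+\sigma'Z')-\nabla\psi(u)$, which is bounded and Lipschitz. By (11),

$$\|\mathbb E[\delta_2\mid W',X]\|_2\,\|F(U)\|_2\ge\mathbb E\langle\delta_2,F(U)\rangle\to\|F(\sigma Z)\|_2^2.$$

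Also $\liminf\zeta_2^2\ge K\sigma^2$, because $Z$ is independent of $g^*(X)$. Both lower limits are therefore positive unless $F\equiv0$.

If $F\equiv0$, the bounded function $\nabla^2\psi$ is invariant under convolution with $\mathcal N(0,j\sigma'^2I)$ for $j=1$, and hence for all $j\ge1$. Such a convolution of a bounded function has Lipschitz constant $O(j^{-1/2})$. So $\nabla^2\psi$ is constant and $\psi$ is quadratic.

**Part (c).** By symmetry between the classes, $\mathbb E\nabla\psi(aZ)=0$ for all $a$. By (11), the term containing $g^*$ in (1) thus tends to zero. Gaussian integration by parts gives

$$r_2\to\sigma^2\big(\mathbb E\operatorname{tr}\nabla^2\psi(\sigma Z)-\mathbb E\operatorname{tr}\nabla^2\psi(\sqrt BZ)\big).$$

Since $\operatorname{tr}\nabla^2\psi=1-\|\mathrm{softmax}\|^2$, this is the stated limit. For $z\ne0$, we have $\log\|\mathrm{softmax}(az)\|^2=\psi(2az)-2\psi(az)$. Its derivative in $a>0$ is $2\langle z,\nabla\psi(2az)-\nabla\psi(az)\rangle>0$, so the limit is positive. $\square$

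## C Omitted Proofs in Section 6

Let $\mathbf Q_j=(Q_j(x_i,x_{i'}))_{i,i'\le n}$ and $\mathbf q_j(x)=(Q_j(x,x_i))_{i\le n}$. Put

$$\mathbf A=\sum_ja_j\mathbf Q_j,\qquad\mathbf a(x)=\sum_ja_j\mathbf q_j(x),\qquad\mathbf B=\sum_{j\ge k}b_j\mathbf Q_j.$$

A subscript such as $>k$ restricts the degrees in a sum. The interpolant of $f$ is $\hat f(x)=\sum_i\omega_i(x)f(x_i)$, where $\omega(x)=\mathbf A^{-1}\mathbf a(x)$. The kernel norm is $\|f\|_{\mathcal H}^2=\sum_jN_j\|f_j\|_{L^2}^2/a_j$, where $f_j$ is the degree-$j$ part of $f$. Orthonormality of the harmonics gives

$$\mathbb E_X[\mathbf q_j(X)\mathbf q_{j'}(X)^\top]=\mathbf 1\{j=j'\}\,\mathbf Q_j/N_j.\tag{12}$$

We use two published results.

- **Gram matrices** (Ghorbani et al., 2021, Proposition 3). If $j$ is fixed and $n\le d^{j-a}$ for some fixed $a>0$, then $\mathbb E\|\mathbf Q_j-I\|_{\rm op}\to0$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of operator norm at most $b$, with $\mathbb ES=\mu I$. Then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le Ne^{-\mu/(8b)}$. For $u\ge\mu$, $\mathbb P(\lambda_{\max}(S)\ge u)\le N(e\mu/u)^{u/b}$.

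### C.1 The interpolation weights

**Lemma C.1.** *With probability tending to one:*

1. *$\|\mathbf A_{>k}-a_{>k}I\|_{\rm op}+\|\mathbf B_{>k}-b_{>k}I\|_{\rm op}$ is bounded by a deterministic $o(1)$;*
2. *$\|\mathbf Q_k\|_{\rm op}\le\log d$ and $\operatorname{tr}\mathbf Q_k^2\le Cn$;*
3. *$\frac1n\sum_if(x_i)^2\ge\frac12\|f\|_{L^2}^2$ for all polynomials $f$ of degree less than $k$.*

*Proof.* For item 1, the Gram matrix bound handles $k<j\le2k$. For the remaining degrees, orthogonality gives

$$\mathbb E\Big\|\sum_{j>2k}a_j(\mathbf Q_j-I)\Big\|^2\le Cn^2/N_{2k+1}\to0,$$

and likewise for $(b_j)$.

For item 2, let $Y_k=(Y_{kl})_l$. The nonzero eigenvalues of $\mathbf Q_k$ are those of $\sum_iY_k(x_i)Y_k(x_i)^\top/N_k$. Apply matrix Chernoff with $b=1$, $\mu=n/N_k$ and $u=\log d$. Next, the variables $Q_k(x_i,x_{i'})^2$ for $i<i'$ lie in $[0,1]$ and have mean $1/N_k$. They are pairwise independent by rotation invariance. Their sum has mean and variance $O(n)$, so Chebyshev's inequality bounds the trace.

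For item 3, apply matrix Chernoff to the vector of all harmonics of degree less than $k$. Here $\mu=n$ and $b=N=\sum_{j<k}N_j=O(n/d)$. $\square$

Let $\Omega_d$ be this event. From now on we fix inputs in $\Omega_d$ and take $d$ large. All estimates are uniform over such inputs.

**Lemma C.2.** *For every polynomial $f$ of degree less than $k$ and every $y\in\mathbb R^n$,*

$$\|f-\hat f\|_{L^2}^2\le\frac{C\log d}d\|f\|_{L^2}^2,\qquad\|\omega^\top y\|_{L^2}^2\le\frac{C\log d}n\|y\|^2.\tag{13}$$

*Moreover, $\|\omega(x)\|^2+\omega(x)^\top\mathbf Q_k\omega(x)\le C$ for all $x$, and $\mathbb E\|\omega(X)\|^2\ge c$.*

*Proof.* Every $f\in\mathcal H$ satisfies $\|f_{\ge k}\|_{L^2}^2\le C\|f\|_{\mathcal H}^2/n$ and

$$\sum_if_{\ge k}(x_i)^2\le\|\mathbf A_{\ge k}\|_{\rm op}\|f\|_{\mathcal H}^2\le C\log d\,\|f\|_{\mathcal H}^2.$$

Applying item 3 to $f_{<k}=f-f_{\ge k}$ gives

$$\|f\|_{L^2}^2\le\frac Cn\Big(\sum_if(x_i)^2+\log d\,\|f\|_{\mathcal H}^2\Big).\tag{14}$$

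Interpolation is an orthogonal projection in $\mathcal H$. So if $f$ has degree less than $k$, then $f-\hat f$ vanishes on the data and $\|f-\hat f\|_{\mathcal H}^2\le Cd^{k-1}\|f\|_{L^2}^2$. The function $\omega^\top y$ takes the values $y$ on the data, and its squared kernel norm is $y^\top\mathbf A^{-1}y\le C\|y\|^2$ by item 1. Applying (14) to these two functions proves (13).

The quantity $\omega(x)^\top\mathbf A\omega(x)$ is the squared norm of the projection of the kernel section at $x$. It is therefore at most $\sum_ja_j$. Since $\mathbf A\succeq c(I+\mathbf Q_k)$, the pointwise bound follows.

By (12), $\mathbb E\|\omega(X)\|^2\ge(a_k^2/N_k)\operatorname{tr}(\mathbf A^{-2}\mathbf Q_k)$. Let $\Pi$ project onto the eigenspaces of $\mathbf A$ with eigenvalue above $M$. Its rank is at most $\operatorname{tr}\mathbf A/M\le Cn/M$. For a large constant $M$, item 2 gives

$$\operatorname{tr}(\Pi\mathbf Q_k)\le(\operatorname{rank}\Pi\cdot\operatorname{tr}\mathbf Q_k^2)^{1/2}\le n/2.$$

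Since $\operatorname{tr}\mathbf Q_k=n$ and $\mathbf A^{-2}\succeq M^{-2}(I-\Pi)$, we obtain $\operatorname{tr}(\mathbf A^{-2}\mathbf Q_k)\ge n/(2M^2)$. $\square$

### C.2 The pointwise covariance

Put $\xi_1=\xi-\hat\xi$ and $\xi_2=\hat\xi$. At each $x$, their coordinates form $K$ i.i.d. centered Gaussian pairs. Their variances are bounded by Lemmas C.1 and C.2. Let $\Gamma(x)$ be the covariance within one pair.

**Lemma C.3.** *We have $\mathbb E\big|\Gamma(X)-\Lambda\|\omega(X)\|^2\big|\to0$ and $\|\xi_1(X)\|_2\ge c$.*

*Proof.* Let $e_j=\omega^\top\mathbf q_j-\omega^\top\mathbf Q_j\omega$, a function of $x$. Then

$$\Gamma=\sum_{j\ge k}b_je_j,\qquad\sum_{j\ge0}a_je_j=\omega^\top(\mathbf a-\mathbf A\omega)=0.\tag{15}$$

Write $\approx$ for equality up to $o(1)$ in $L^1(X)$. For $j<k$, (13) and Cauchy–Schwarz give

$$e_j=N_j^{-1}\sum_l\hat Y_{jl}\,(Y_{jl}-\hat Y_{jl})\approx0.$$

By (12), $\mathbb E\|\mathbf a_{>k}(X)\|^2\le Cn/N_{k+1}\to0$. Since $\omega$ is bounded, item 1 of Lemma C.1 gives $\sum_{j>k}a_je_j\approx-a_{>k}\|\omega\|^2$. In the same way, $\sum_{j>k}b_je_j\approx-b_{>k}\|\omega\|^2$.

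The second identity in (15) now forces $e_k\approx(a_{>k}/a_k)\|\omega\|^2$. Substituting into the first gives $\Gamma\approx\Lambda\|\omega\|^2$.

For the lower bound, let $\eta$ be a scalar centered Gaussian process with covariance $Q_k$. Pointwise, $e_k=\operatorname{Cov}(\eta-\hat\eta,\hat\eta)$ and $\operatorname{Var}\hat\eta\le C$. Different degrees of $\xi$ are independent, so each coordinate of $\xi_1(x)$ has variance at least

$$b_k\operatorname{Var}(\eta(x)-\hat\eta(x))\ge c\,e_k(x)^2.$$

Finally, $\mathbb Ee_k(X)\ge c$ by Lemma C.2. $\square$

### C.3 Proof of Theorem 6.1

Let $\Xi=(\xi_1,\xi_2)$, a Gaussian element of $L^2\times L^2$. Let $\mathcal P$ be the ball of radius $R$ among $\mathbb R^K$-valued polynomials of degree less than $k$. For $f\in\mathcal P$, define

$$F_1(\Xi,f)=\mathbb E_X\langle\xi_1,\nabla\psi(f+\xi_2)\rangle,\qquad F_2(\Xi,f)=\mathbb E_X\mathrm D_\psi(f+\xi_1+\xi_2,\ f+\xi_2).$$

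**Step 1: a deterministic signal.** Gaussian integration by parts and Lemma C.3 give, uniformly in $f\in\mathcal P$,

$$\mathbb EF_1(\Xi,f)=\Lambda J(f)+o(1),\qquad J(f)=\mathbb E\big[\|\omega(X)\|^2\operatorname{tr}\nabla^2\psi(f(X)+\xi_2(X))\big].$$

Clearly $J(f)\le C$. By Lemma C.2, the event $\|\omega(X)\|^2\ge c$ has probability at least $c$. By Markov's inequality, at least half of this probability remains after requiring $f(X)+\xi_2(X)$ to lie in a large fixed ball. On that ball $\operatorname{tr}\nabla^2\psi\ge c$. Hence $J(f)\ge c$.

The fourth moment of $\xi_1(X)$ is bounded, so Lemma C.3 and the Paley–Zygmund inequality give $\mathbb P(\|\xi_1(X)\|\ge c)\ge c$. Restricting both arguments of $\mathrm D_\psi$ to a large ball in the same way shows that $\mathbb EF_2(\Xi,f)\ge c$.

**Step 2: a signal that depends on the noise.** We claim that, for $i=1,2$,

$$\mathbb E\sup_{f\in\mathcal P}|F_i(\Xi,f)-\mathbb EF_i(\Xi,f)|\to0.\tag{16}$$

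The covariance operator of $\xi$ has norm $\max_{j\ge k}b_j/N_j\le C/n$. Each coordinate of $\xi$, evaluated on the data, has covariance $\mathbf B$, and $\|\mathbf B\|_{\rm op}\le C\log d$. By (13), the covariance operator of $\Xi$ therefore has norm $\sigma_d^2\le C\log^2d/n$. Also $\mathbb E\|\Xi\|^4\le C$.

Let $M=\log d$, and let $\Xi^M$ be the projection of $\Xi$ onto the ball of radius $M$. Since $|F_i|\le C(1+\|\Xi\|^2)$,

$$\mathbb E\sup_f|F_i(\Xi,f)-F_i(\Xi^M,f)|\le C/M^2.$$

The bound $\nabla^2\psi\preceq LI$ makes $F_i(\Xi^M,f)$ a $CM$-Lipschitz function of $(\Xi,f)$. By Gaussian concentration, for each $f$ it is sub-Gaussian about its mean with parameter $CM\sigma_d$. The ball $\mathcal P$ has a $1/d$-net whose logarithmic size is at most $Cd^{k-1}\log d$. The left side of (16) is therefore at most

$$CM\sigma_d\sqrt{d^{k-1}\log d}+\frac{CM}d+\frac C{M^2}.$$

This tends to zero because $n\asymp d^k$.

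**Step 3: conclusion.** We have $U=\hat p+\xi_2$ and $T-U=(p-\hat p)+\xi_1$. By (13), $\|p-\hat p\|_{L^2}=o(1)$ uniformly. Applying (1) to the realized models gives, up to errors tending to zero in $L^1$,

$$\mathrm{gain}-\mathrm{mis}=F_1(\Xi,p)-\mathbb E_X\langle\xi_1,g\rangle,\qquad\mathrm{mis}=F_2(\Xi,p).$$

The term containing $g$ is centered, with variance at most $\sigma_d^2\|g\|_2^2\to0$. Steps 1 and 2 now give (a) with $J=J(p)$.

Taking expectations gives $r_1=-\Lambda\mathbb EJ+o(1)$. Since $\xi_1$ is centered, (13) gives $\beta_1\to0$. As $\zeta_1$ is bounded, (6) yields $\rho_1=r_1+o(1)$. Together with $\epsilon_1\ge|r_1|$, this proves (b). $\square$

### C.4 Proof of Corollary 6.2

We view $h$ as a probability generating function, following Liang and Tran-Bach (2022). Its Taylor coefficients are nonnegative and sum to one. The first two are positive, as are infinitely many others. Hence all Taylor coefficients of $h_\ell=h_{\ell-1}\circ h$ are positive for $\ell\ge2$.

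The kernel $\langle x,x'\rangle^j$ is positive semidefinite and equals one on the diagonal, so it is a convex combination of $Q_0,\dots,Q_j$. Comparing leading coefficients shows that the weight of $Q_j$ is $\prod_{i<j}\frac{d-2+i}{d-2+2i}$, which tends to one. By dominated convergence, $(a_j)$ converges in $\ell^1$ to the Taylor coefficients of $h_\ell$. Thus Example 2 applies, and we now write $a_j$ for these limits.

We have $h(u)>u$ on $[0,1)$ and $h'(1)=1$. Hence $h_\ell(0)\uparrow1$. Fix $i$ with $h_i(0)\ge1/2$. Since $h_i'(1)=1$, as $\ell\to\infty$,

$$2^{-k}\sum_{j=1}^ka_j\le h_\ell(\tfrac12)-h_\ell(0)\le h_i(h_\ell(0))-h_\ell(0)=o\big(1-h_\ell(0)\big)=o\Big(\sum_{j\ge1}a_j\Big).$$

Therefore $a_{>k}/a_k\to\infty$. So $\Lambda>0$ for all large $\ell$, and Theorem 6.1(a) completes the proof. $\square$
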